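# Lower Bounds for Factorization, Inference and Parameter Learning in Discrete AMP Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the potentials must be in a factorization of a strictly positive discrete distribution that is Markovian wrt an AMP chain graph. Peña (2015) states that one potential for each clique and its parents suffices. We show that this is false, and that no bounded enlargement of the potentials repairs it. Specifically, if the graph has $n$ nodes and every clique with its parents has at most $m\ge4$ nodes, then the number of arguments needed in the worst case is $c_mn+O(m^4)$, for explicit constants $c_4=1/3$, $c_5=2/5$, $c_6=1/2,\ldots$ For unrestricted state spaces, the bound holds even for very rough approximations in total variation. Finally, we turn to inference with binary variables and $m=4$. We show that potentials with $(1/3-o(1))\,n/\log_2n$ arguments can have essentially the same worst-case error as the uniform distribution.

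## 1 Introduction

Chain graphs (CGs) combine directed and undirected edges, and so generalize both Bayesian and Markov networks. They can be read as independence models in several ways. The best known are the Lauritzen-Wermuth-Frydenberg (LWF) interpretation [4, 6], the multivariate regression interpretation [2], and the Andersson-Madigan-Perlman (AMP) interpretation [1]. This paper is about the last one.

Bayesian and Markov networks are practical because their distributions are products of small potentials. Andersson et al. [1, p. 50] remarked that the connectivity components of an AMP CG do not appear to admit such a factorization. Peña [9] later stated that every strictly positive distribution that is Markovian wrt an AMP CG $G$ can be written as
$$p=\prod_{K}\psi(K,Pa_G(K)),\tag{1}$$
where $K$ ranges over the undirected cliques of $G$ and $Pa_G(K)$ denotes the parents of $K$. He derived algorithms for parameter learning and inference from this. Call each set $K\cup Pa_G(K)$ a *family*. Equation 1 says that if no family has more than $m$ nodes, then potentials with $m$ arguments suffice, whatever the number $n$ of nodes.

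We determine how many arguments are really needed. First, we show that the answer is linear in $n$ as soon as $m\ge4$, and we find the leading constant for every $m$ (Theorem 1). In particular, Equation 1 does not hold in general. Second, we show that parameter learning cannot escape the problem by using sparse features or by settling for an approximation (Theorems 2 and 3). Third, we prove a nearly linear lower bound for approximate inference with binary variables (Theorem 4). All the lower bounds come from one construction, in which the parents decide which parts of a Markov chain are replaced with noise. The next section fixes the terminology.

## 2 Preliminaries

Graphs and distributions are defined over a finite set $V$ of random variables, each with finitely many states. States are written in lowercase. An AMP CG $G$ has directed and undirected edges, and no cycle that contains a directed edge and follows all its directed edges forwards. Deleting the directed edges leaves the connectivity components, whose set is $Cc(G)$. For $D\subseteq V$, the induced subgraph is $G_D$, and $Pa_G(D)$ is the set of nodes outside $D$ with a directed edge into $D$. For $C\in Cc(G)$, $Nd_G(C)$ is the set of nodes that cannot be reached from $C$ along undirected and forward directed edges. A set is complete if its nodes are pairwise joined by undirected edges, and a clique is a maximal complete set.

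A distribution $p$ is Markovian wrt $G$ iff the following hold for every $C\in Cc(G)$. This is [1, Theorem 2], in the form given in [9, Addendum, Lemma 1].

- C1\*: Every $D\subseteq C$ is independent of $Nd_G(C)\setminus Pa_G(D)$ given $Pa_G(D)$.
- C2\*: For each state of $Pa_G(C)$, the conditional distribution of $C$ satisfies the global Markov property of the undirected graph $G_C$.

C1\* implies that $p=\prod_C p(C\mid Pa_G(C))$. C2\* holds whenever those conditional distributions are products of functions of complete sets [6, Proposition 3.8].

Take a nonempty $U\subseteq V$, two states $u^0,u^1$ of $U$, and a state $w$ of $V\setminus U$. For $\sigma\in\{0,1\}^U$, let $u^\sigma$ agree with $u^{\sigma_X}$ at each $X\in U$. We call
$$\sum_{\sigma\in\{0,1\}^U}(-1)^{|U|-|\sigma|}f(u^\sigma,w)$$
a *$U$-contrast* of the function $f$, where $|\sigma|$ is the number of ones in $\sigma$. We call $U$ an *interaction* of a strictly positive distribution $p$ if some $U$-contrast of $\log p$ is nonzero. The *order* of $p$ is the size of its largest interaction.

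A function that ignores some node of $U$ has only zero $U$-contrasts. So, in any factorization of $p$, each interaction lies within the domain of some potential. Conversely, Möbius inversion writes $p$ as a product of potentials over its interactions [6, proof of Theorem 3.9]. Hence the order of $p$ is the least $r$ such that $p$ is a product of potentials with at most $r$ arguments.

Finally, $F(n,m)$ denotes the largest order of a strictly positive distribution that is Markovian wrt some AMP CG with $n$ nodes and families of size at most $m$. For $m\ge4$, let
$$\alpha=\Big\lfloor\frac{m-2}{2}\Big\rfloor,\qquad \beta=\Big\lceil\frac{m-2}{2}\Big\rceil,\qquad \tau=\frac1\alpha+\frac1\beta,\qquad c_m=\frac1{1+\tau}.$$

## 3 Factorization

### 3.1 Lower Bound

For $k\ge2$, let $G^k$ have the nodes $A_1,\ldots,A_k$ and a component $C$ whose nodes we list in the sequence
$$R_1,\ L_2,\ R_2,\ L_3,\ R_3,\ \ldots,\ L_{k-1},\ R_{k-1},\ L_k .$$
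The edges are $A_i\to L_i$, $A_i\to R_i$ and $R_i-L_j$, for all $i,j$ for which the nodes exist. Thus $G^k$ has $3k-2$ nodes. Since $C$ induces a bipartite graph and each of its nodes has one parent, the families have at most four nodes.

Fix $0<\rho<1$, and let $p_k$ be the distribution generated as follows.

1. Draw $A_1,\ldots,A_k$ independently and uniformly from $\{0,1\}$.
2. Independently, run a Markov chain with states $\pm1$ along the sequence above. It starts uniformly, and each step keeps the sign with probability $(1+\rho)/2$.
3. If $A_i=0$, give the children of $A_i$ their values in the chain. We call them *visible*.
4. If $A_i=1$, give the children of $A_i$ fresh independent uniform signs.

**Lemma 1.** *The distribution $p_k$ is strictly positive and Markovian wrt $G^k$, and $\{A_1,\ldots,A_k,R_1,L_k\}$ is an interaction of it.*

*Proof.* The nodes $A_i$ are independent. Any $D\subseteq C$ is a function of its parents and of randomness that is independent of $A_1,\ldots,A_k$. So C1\* holds.

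Fix a state $a$ of the parents, and let $X_1,\ldots,X_h$ be the visible nodes in sequence. They form a Markov chain, and so
$$p_k(c\mid a)=2^{-|C|}\prod_{j<h}\big(1+\rho^{d_j}x_jx_{j+1}\big),\tag{2}$$
where $d_j$ is the number of steps from $X_j$ to $X_{j+1}$. This is positive. Moreover, $L_i$ and $R_i$ are either both visible or both not. So two consecutive visible nodes are always an $L$ node and an $R$ node, which are adjacent. Hence C2\* holds.

A factor in Equation 2 involves both $R_1$ and $L_k$ iff these are the only visible nodes, that is, iff $a$ equals $a^*=(0,1,\ldots,1,0)$. Therefore, whatever the states of the rest of $C$, the $\{R_1,L_k\}$-contrast of $\log p_k$ between $(-1,-1)$ and $(1,1)$ is
$$\gamma\cdot\mathbf 1[a=a^*],\qquad\text{where }\gamma=2\log\frac{1+\rho^{2k-3}}{1-\rho^{2k-3}}>0.\tag{3}$$
The alternating sum of this expression over $a\in\{0,1\}^k$ is $\pm\gamma\ne0$. ∎

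For $k\ge3$, Lemma 1 contradicts Equation 1. Allowing a normalizing factor that depends on all the parents does not help, because the interaction contains nodes of $C$. Equation 1 fails even for the example in [9, Figure 1]. To see this, condition $p_3$ on $A_1=A_3=0$, rename $A_2,L_2,R_2,R_1,L_3$ as that figure's $A,C,D,F,I$, and let its node $B$ be independent of the rest. Then $\{A,F,I\}$ is an interaction that lies in no family.

The argument in [9, Section 3] treats the nodes of $C\setminus K$ as summed out, whereas the canonical parameterization fixes them at reference states. The proof in the addendum has a related gap: it applies independences about the parents exclusive to a node to parents that the node shares with others.

**Lemma 2.** *For $m,n\ge4$, we have $F(n,m)\ge\lfloor c_m(n-4)\rfloor+4>c_mn-1$.*

*Proof.* Let $k=\lfloor c_m(n-4)\rfloor+2$. Split the $L$ nodes of $G^k$ into $\lceil(k-1)/\alpha\rceil$ groups of size at most $\alpha$, and the $R$ nodes into $\lceil(k-1)/\beta\rceil$ groups of size at most $\beta$. Regard each group as a single variable that inherits the parents of its members, and join every $L$ group to every $R$ group.

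The families of the new graph have at most $2+\alpha+\beta=m$ nodes. The proof of Lemma 1 shows that $p_k$ is Markovian wrt it. The contrast used there now exhibits an interaction of size $k+2$, formed by the $k$ parents and the groups of $R_1$ and $L_k$. The number of nodes is at most
$$k+\frac{k+\alpha-2}{\alpha}+\frac{k+\beta-2}{\beta}=\frac{k-2}{c_m}+4\le n.$$
Add isolated independent nodes to reach $n$. ∎

This construction uses at most $2^\beta$ states per variable. For even $m$, the ratio $c_m$ is also reached with binary variables. Replace each $A_i$ in $G^k$ with $\alpha$ independent uniform binary parents, and let their parity play the role of $A_i$. The indicator in Equation 3 becomes a product of parity indicators, whose alternating sum is still nonzero. This gives order at least $\alpha k+2$ on $(\alpha+2)k-2$ nodes.

### 3.2 Upper Bound

Fix $C\in Cc(G)$. Let $S(X)=\{X\}$ if $X\in C$, and let $S(X)$ be the set of children of $X$ in $C$ if $X\in Pa_G(C)$. We say that $X$ and $Y$ *touch* if $S(X)$ and $S(Y)$ intersect or are joined by an edge. The next lemma is a componentwise form of the known Markov property wrt the augmented graph [1].

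**Lemma 3.** *Let $p$ be strictly positive and Markovian wrt $G$, and let $U$ be an interaction of $p$. Then there is some $C\in Cc(G)$ such that $U\subseteq C\cup Pa_G(C)$ and every two nodes of $U$ touch.*

*Proof.* For some $C$, the function $\log p(C\mid Pa_G(C))$ has a nonzero $U$-contrast, and so $U\subseteq C\cup Pa_G(C)$. Assume that $X,Y\in U$ do not touch, and write $S=S(X)$ and $T=S(Y)$. By C2\*,
$$p(C\mid Pa_G(C))=\frac{p(C\setminus S\mid Pa_G(C))\;p(C\setminus T\mid Pa_G(C))}{p(C\setminus(S\cup T)\mid Pa_G(C))}.$$
By C1\*, each of the three terms on the right ignores $X$ or $Y$. Then all the $U$-contrasts of the logarithm vanish, which is a contradiction. ∎

**Lemma 4.** *For $m\ge4$, we have $F(n,m)\le c_mn+20m^4$.*

*Proof.* Take $U$ and $C$ as in Lemma 3, and let $W=U\setminus C$. The set $U\cap C$ is complete, so it has at most $m$ nodes. If $|C|=1$, then $U$ lies in a family and we are done. Otherwise, every node of $C$ is an end of an undirected edge, and the two ends of such an edge have at most $m-2$ parents in total.

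For each $A\in W$, choose $S'(A)\subseteq S(A)$ of size $\min(5,|S(A)|)$. For $X\in C$, let $P(X)=\{A\in W: X\in S'(A)\}$ and $d(X)=|P(X)|\le m-2$. Define the *cost* of $A$ as $\sum_{X\in S'(A)}1/d(X)$. The costs add up to at most $|C|$. So, if $h$ nodes of $W$ have cost at least $\tau$, then $n\ge h+|C|\ge h(1+\tau)$, that is, $h\le c_mn$.

It remains to count the nodes of cost less than $\tau$, which we call *cheap*. Note that $\tau$ is the minimum of $1/i+1/j$ over positive integers with $i+j\le m-2$. Note also that $\tau<5/(m-2)$, since $(\alpha+\beta)^2/(\alpha\beta)\le9/2$. Thus a cheap node $A$ has $|S(A)|\le4$, so that $S'(A)=S(A)$, and
$$d(X)+d(X')>m-2\quad\text{for all distinct }X,X'\in S(A).\tag{4}$$
Let $X_A$ minimize $d$ over $S(A)$, and call $d(X_A)$ the *level* of $A$. Say that cheap nodes $A$ and $B$ *overlap* if $P(X)\cap P(Y)\ne\emptyset$ for some $X\in S(A)$ and $Y\in S(B)$. A cheap node overlaps with at most $4\cdot(m-2)\cdot5\cdot(m-2)$ cheap nodes, itself included.

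Let $A$ and $B$ be cheap nodes of the same level that do not overlap. They touch but share no child in $C$. So there is an edge $X-Y$ with $X\in S(A)$ and $Y\in S(B)$. Since $P(X)$ and $P(Y)$ are disjoint, $d(X)+d(Y)\le m-2$. If $X\ne X_A$, then Equation 4 gives
$$d(X)+d(Y)\ge d(X)+d(X_B)=d(X)+d(X_A)>m-2,$$
which is a contradiction. Hence $X=X_A$, and likewise $Y=X_B$.

Consequently, for any set of pairwise non-overlapping cheap nodes of one level, the nodes $X_A$ are distinct and form a complete set. Such a set therefore has at most $m$ members. By taking a maximal one, we see that each level has at most $20m(m-2)^2$ cheap nodes. There are at most $m-2$ levels, so
$$|U|\le c_mn+20m(m-2)^3+m\le c_mn+20m^4.\qquad∎$$

Lemmas 2 and 4 together give our first main result.

**Theorem 1.** *For all $m,n\ge4$,*
$$c_mn-1<F(n,m)\le c_mn+20m^4.$$

Four is the smallest family size at which the order is unbounded. If $m\le3$ and $|C|\ge2$, then no two parents touch, and Lemma 3 gives $F(n,3)\le4$. For graphs of the kind in Lemma 1, the worst case can be found exactly.

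**Corollary 1.** *Over the AMP CGs with $n\ge4$ nodes, no undirected triangle and at most one parent per node, the largest order of a strictly positive Markovian distribution is $\lfloor(n+8)/3\rfloor$. It is attained with binary variables.*

*Proof.* The lower bound is the construction in Lemma 2 with $m=4$. For the upper bound, take $U$ and $C$ as in Lemma 3. Let $K$ be the union of those sets $S(X)$, $X\in U$, that are singletons. Then $K$ is complete, so $j=|K\cup Pa_G(K)|\le4$. Every node of $U$ outside $K\cup Pa_G(K)$ is a parent with at least two children in $C\setminus K$, and no two such nodes share a child. Hence $|U|\le j+(n-j)/3\le(n+8)/3$. ∎

## 4 Parameter Learning

The iterative proportional fitting procedure in [9, Section 4] returns a distribution of the form in Equation 1. So it cannot converge to $p_k$ for $k\ge3$, however large the sample. We consider two possible remedies. The first is to add to the log-linear model a modest number of features with many arguments.

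**Theorem 2.** *Let $k\ge2$.*

1. *The logarithms of the strictly positive binary distributions that are Markovian wrt $G^k$ span a space of dimension at least $2^k$.*
2. *Some AMP CG with $4k-2$ binary nodes and families of size at most six has a strictly positive Markovian distribution $p$ such that $\log p$ is not a linear combination of fewer than $2^k$ indicators of states of subsets of $V$.*

*Proof.* Exchanging the two states of some of the $A_i$ preserves the Markov property, and can replace $a^*$ in Equation 3 with any element of $\{0,1\}^k$. The resulting $2^k$ contrasts are linearly independent functions of $a$. Hence the logarithms are linearly independent too.

For the second part, replace each $A_i$ with the parity of two parents $A_i'$ and $A_i''$, as described after Lemma 2. Equation 3 becomes $\gamma\cdot\mathbf 1[a'\oplus a''=a^*]$, which is a matrix of rank $2^k$ indexed by $a'$ and $a''$. The same contrast of a single indicator is a matrix of rank at most one. ∎

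The second remedy is to accept an approximation. This looks promising, because the interaction in Lemma 1 only shows in an event of probability $2^{-k}$. However, any interaction can be amplified. Write $p^N$ for the distribution of $N$ independent copies of $V$, and recall that the total variation distance between $p$ and $q$ is $1-\sum_v\min(p(v),q(v))$.

We use the box inequality, which follows by applying the Cauchy-Schwarz inequality once per coordinate (see, e.g., [5]). Let a subset of a product of $d$ finite sets have density $\eta$, and draw two elements from each factor, independently and uniformly. Then all $2^d$ combinations lie in the subset with probability at least $\eta^{2^d}$.

**Lemma 5.** *Let $U$ be an interaction of a strictly positive distribution $p$, and let $0<\delta<1$. The following holds for all large enough $N$. If a distribution $q$ is a product of non-negative potentials, each of which ignores all $N$ copies of some node of $U$, then the total variation distance between $p^N$ and $q$ exceeds $1-\delta$.*

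*Proof.* Assume that $\sum\min(p^N,q)\ge\delta$. Let $E$ be the set of states where $\delta/4\le q/p^N\le4/\delta$. The states that violate either inequality contribute at most $\delta/4$ to the sum, and so $p^N(E)\ge\delta/2$.

Let $d=|U|$. Let $Q$ consist of the $2^d$ states that appear in some $U$-contrast of $\log p$ with value $\gamma\ne0$, and identify $Q$ with $\{0,1\}^U$. Since $p$ is strictly positive, it is a mixture in which the uniform distribution on $Q$ has some weight $\lambda>0$. Let $I$ be the set of copies drawn from that part of the mixture. For large $N$, the probability that $|I|<\lambda N/2$ is at most $\delta/4$. So we can fix $I$ with $|I|\ge\lambda N/2$, and fix the states of the other copies, so that $E$ has density at least $\delta/4$ in $Q^I=\prod_{X\in U}\{0,1\}^I$.

For each $X\in U$, draw $x^0,x^1\in\{0,1\}^I$ independently and uniformly. With probability at least $(\delta/4)^{2^d}$, all $2^d$ combinations lie in $E$. In that case the potentials of $q$ are positive at all of them, and the corresponding contrast of $\log q$ is zero. The contrast of $\log p^N$ is then at most $2^d\log(4/\delta)$ in absolute value. However, this contrast equals
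$$\gamma\sum_{j\in I}\prod_{X\in U}(x^1_j-x^0_j),$$
a sum of $|I|$ independent, identically distributed, non-constant terms. By the central limit theorem, the probability that it lies in a fixed bounded interval tends to zero as $|I|$ grows. This is a contradiction once $N$ exceeds a threshold that does not depend on $q$. ∎

**Theorem 3.** *Let $0<\delta<1$. In each of the following cases, there are an AMP CG and a strictly positive Markovian distribution at total variation distance more than $1-\delta$ from every distribution that is a product of potentials with at most $r$ arguments.*

1. *Any $m,n\ge4$ are given, the graph has $n$ nodes and families of size at most $m$, and $r=c_mn-1$.*
2. *Any $r$ is given, the variables are binary, and the families have size at most four.*

*Proof.* In the first case, take the graph and the distribution $p$ of Lemma 2, and let each node hold its $N$ copies. Independent products preserve conditional independence, so $p^N$ is Markovian wrt the same graph. In the second case, take $p_k^N$ on $N$ disjoint copies of $G^k$, with $k+2>r$. In both cases the original distribution has an interaction $U$ with $|U|>r$. So every potential ignores all the copies of some node of $U$, and Lemma 5 applies. ∎

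By Theorem 1, the constant $c_m$ in the first case is optimal.

## 5 Inference

By Lemma 3, every interaction is complete in the moral graph defined in [9, Section 5]. The propagation algorithm described there therefore remains valid if it is given the true, possibly large, potentials. We now ask whether smaller potentials can at least answer queries approximately when the variables are binary. Note that the uniform distribution answers every query about one binary variable with error below $1/2$.

The next lemma, and its use to pass to a polynomial in one variable, are adapted from Sherstov [10]. We give a short proof of the version that we need.

**Lemma 6.** *Let $r\ge1$, $N=64r$ and $M=2^{7r}$. There are $w_0,\ldots,w_N\in\{0,\ldots,M-1\}$ such that, for each $h\in\{-1,0,1\}$, the set*
$$\Omega_h=\Big\{z\in\{0,1\}^N:\ w_0+\sum_iw_iz_i\equiv h\pmod M\Big\}$$
*supports a distribution $\mu_h$ under which every polynomial of degree at most $r$ has the same mean as under the uniform distribution on $\{0,1\}^N$.*

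*Proof.* For $J\subseteq\{1,\ldots,N\}$, let $\chi_J(z)=(-1)^{\sum_{i\in J}z_i}$. The number $H$ of sets with $|J|\le r$ satisfies $H\le(eN/r)^r<2^{8r}$. Let $\nu=2^N/M=2^{57r}$.

Draw the $w_i$ independently and uniformly. For fixed $h$, the events $z\in\Omega_h$ have probability $1/M$. They are pairwise independent, because $w_0$ is uniform and the difference of two distinct points has an entry $\pm1$. So $\sum_{z\in\Omega_h}\chi_J(z)$ has variance at most $\nu$, and its mean is $\nu$ if $J=\emptyset$ and zero otherwise. By Chebyshev's inequality, it deviates from its mean by more than $\nu/(2H)$ with probability at most $4H^2/\nu$. There are at most $3H^2$ pairs $(J,h)$ with $|J|\le2r$, and $12H^4<\nu$. So we can fix the $w_i$ so that none of these deviations occurs.

Fix $h$, and consider the $H\times H$ matrix
$$\Gamma_{J,J'}=\nu^{-1}\sum_{z\in\Omega_h}\chi_J(z)\chi_{J'}(z),\qquad |J|,|J'|\le r.$$
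It differs from the identity by at most $1/(2H)$ in each entry, and thus by at most $1/2$ in the $\ell_1$ operator norm. Let $e_\emptyset$ be the unit vector at $\emptyset$. By the Neumann series, $x=\Gamma^{-1}e_\emptyset$ exists and $\|x-e_\emptyset\|_1\le1$. Hence $\mu_h(z)=\nu^{-1}\sum_Jx_J\chi_J(z)$ is non-negative on $\Omega_h$. Finally, $\sum_{z\in\Omega_h}\mu_h(z)\chi_J(z)=(\Gamma x)_J=\mathbf 1[J=\emptyset]$ for all $|J|\le r$, as required. ∎

**Theorem 4.** *For every integer $r\ge2$, there are an AMP CG with $n=3r\log_2r+O(r)$ binary nodes and families of size at most four, a strictly positive Markovian distribution $p$, and a node $Y$ with the following property. For every strictly positive distribution $q$ of order at most $r$, some state $o$ of $V\setminus\{Y\}$ satisfies*
$$\big|\,q(Y=1\mid o)-p(Y=1\mid o)\,\big|>\frac12-2^{-r}.$$

*Proof.* **The graph.** Take $N$, $M$ and the $w_i$ from Lemma 6. Let $N'=N+r+1$ and $s=\lceil\log_2(r+1)\rceil$. The node $Y$ has states $\pm1$. It is joined by undirected edges to nodes $Z_1,\ldots,Z_N$ and $Z'_1,\ldots,Z'_{N'}$, which have states $0$ and $1$. For $0\le i<s$ and $1\le j,j'\le r+1$, we add nodes $A_{ij},L_{ij},R_{ij}$ and the edges
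$$A_{ij}\to L_{ij},\qquad A_{ij}\to R_{ij},\qquad Y-L_{ij},\qquad R_{ij}-L_{ij'}.$$
There are $1+N+N'+3s(r+1)$ nodes. The undirected part is bipartite and no node has two parents, so the families have size at most four.

**The distribution.** Let
$$\ell(z,z')=w_0+\sum_iw_iz_i+rM-M\sum_jz'_j .$$
Given $\theta>0$ and $0<\rho<1$, draw $(Y,Z,Z')$ with probability proportional to $\exp(\theta y\,\ell(z,z')/2)$. Then, independently for each $i$, run a Markov chain from $Y$ along
$$Y,\ L_{i1},\ R_{i1},\ \ldots,\ L_{i,r+1},\ R_{i,r+1}.$$
The steps are as in Section 3.1, except that the first one has parameter $\rho_i=\tanh(\theta2^iM/2)$ instead of $\rho$. Finally, draw the $A_{ij}$ independently and uniformly, and replace the children of $A_{ij}$ with fresh signs when $A_{ij}=1$. As in Lemma 1, the result $p$ is strictly positive and Markovian. The only new factors are those on the edges at $Y$, and these edges suffice because the first visible node after $Y$ in a chain is an $L$ node.

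From now on, consider only observations $o=(a,z,z')$ in which all the $L$ and $R$ nodes equal $-1$. The log-odds of $Y=1$ given $o$ is $\theta\ell(z,z')$ plus one term for each chain with a visible node. If the first such node in chain $i$ is $L_{ij}$, the term is
$$\log\frac{1-\rho_i\rho^{2j-2}}{1+\rho_i\rho^{2j-2}},$$
which tends to $-\theta2^iM$ as $\rho\to1$. So the log-odds tends to $\theta f(o)$, where $f$ is the integer-valued function
$$f(o)=\ell(z,z')-M\sum_{i<s}2^i\,\mathbf 1[a_{ij}=0\text{ for some }j].$$
Let $\varepsilon=2^{-r}$. Choose $\theta$ large, and then $\rho$ close to one, so that $p(Y=1\mid o)$ is within $\varepsilon/2$ of $0$, $1/2$ or $1$ according to whether $f(o)$ is negative, zero or positive.

**The log-odds of $q$.** Assume that $q$ has order at most $r$ and errs by at most $1/2-\varepsilon$ on every $o$. Its log-odds $g(a,z,z')$ is a polynomial of degree at most $r$. If $f(o)=0$, then $q(Y=1\mid o)\in[\varepsilon/2,1-\varepsilon/2]$. If $f(o)>0$, then $q(Y=1\mid o)\ge(1+\varepsilon)/2$, and symmetrically if $f(o)<0$. Therefore
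$$|g|\le2^{r+1}\ \text{ if }f=0,\qquad g\ge2\varepsilon\ \text{ if }f>0,\qquad g\le-2\varepsilon\ \text{ if }f<0.\tag{5}$$
Let $g^*(z,z')$ be $g$ with all $a_{ij}=1$. At these observations, $f=\ell$. We claim that
$$|g^*(z,z')|\le4^{r+1}\quad\text{whenever }\ell(z,z')=tM\text{ with }t\in\{0,\ldots,r\}.\tag{6}$$
Write $t=\sum_{i\in B}2^i$ with $B\subseteq\{0,\ldots,s-1\}$. For $b\in\{0,1\}^{r+1}$, set $a_{ij}=b_j$ if $i\in B$, and $a_{ij}=1$ otherwise. Then $f=0$ for every $b\ne(1,\ldots,1)$. As a function of the $r+1$ bits of $b$, $g$ has degree at most $r$, so its alternating sum vanishes. Its value at $(1,\ldots,1)$ is thus a signed sum of fewer than $2^{r+1}$ values, each bounded by Equation 5. This proves the claim.

**Reduction to one variable.** We symmetrize $g^*$ in $z'$ as in [7]. The average of a product of $d$ distinct coordinates over the vectors $z'$ with $u$ ones is $\binom ud/\binom{N'}d$. So the average of $g^*$ over those vectors is a polynomial $\bar g(z,u)$ of total degree at most $r$. Let
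$$u(z,x)=\frac{w_0+\sum_iw_iz_i}{M}+r-x,\qquad P(x)=2^{-N}\sum_z\bar g\big(z,u(z,x)\big).$$
The summand has total degree at most $r$ in $(z,x)$, and so $P$ has degree at most $r$.

Let $x=t+h/M$ with $t\in\{0,\ldots,r\}$ and $h\in\{-1,0,1\}$. By Lemma 6, we may compute $P(x)$ by averaging over $\mu_h$ instead. For $z\in\Omega_h$, the number $u(z,x)$ is an integer between $0$ and $N'$, and every $z'$ with that many ones has $\ell(z,z')=tM+h$. So $P(x)$ is an average of values of $g^*$ at points where $\ell=tM+h$. Equations 5 and 6 now give
$$|P(t)|\le4^{r+1}\ \text{ for }t=0,\ldots,r,\qquad P(1/M)-P(-1/M)\ge4\varepsilon .$$

Newton's formula reads $P(x)=\sum_{i=0}^r\Delta^iP(0)\binom xi$, where the forward differences satisfy $|\Delta^iP(0)|\le2^i4^{r+1}$. Moreover, $\big|\binom xi\big|\le|x|$ when $|x|\le1$ and $i\ge1$. Hence $|P(x)-P(0)|\le8^{r+1}|x|$ for $|x|\le1$, and so
$$2^{2-r}=4\varepsilon\le2\cdot8^{r+1}/M=2^{4-4r}.$$
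This is false for $r\ge1$. ∎

The graph in Theorem 4 satisfies the hypotheses of Corollary 1, so potentials with $(n+8)/3$ arguments answer every query exactly. The bound $r=(1/3-o(1))\,n/\log_2n$ is therefore optimal up to a logarithmic factor.

## 6 Discussion

We have shown that small families do not imply small potentials in a discrete AMP CG, and we have determined the worst case up to an additive term that does not depend on $n$. This makes precise the doubt expressed in [1]. The closest other works that we know of are [3], which shows that discrete AMP models need not be smooth, and [8], which parameterizes a smooth subclass by log-linear parameters of several margins. They concern the geometry of the model rather than the size of its potentials.

Our results have three limitations. First, they concern potentials over $V$. The distributions that we construct have short descriptions with latent variables. Indeed, each node is a function of its parents and of an error term, in the spirit of [9, Section 6], although here the errors cannot be recovered from $V$. Second, the linear bound in Theorem 3 needs large state spaces. For binary variables, that theorem only rules out potentials of bounded size. Third, Theorem 4 is a worst-case statement, and the observations in its proof may be very improbable.

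We leave open whether the logarithmic factor in Theorem 4 can be removed, and how fast the order needed for approximation in total variation grows with the number of binary variables. We also do not know whether the order is bounded when every node has a bounded number of parents and undirected neighbours.
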